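# Full Quadratic Speedups for Quantum Policy Evaluation and Policy Gradients with a Critic Based Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the quantum query complexity of estimating the value and the policy gradient in a discounted Markov Decision Process (MDP) of arbitrary size, when the agent holds an approximate critic. Let $H$ be the effective horizon. Existing quantum estimators for large state spaces use fewer trajectories than classical ones, but pay for each trajectory in full. They estimate the value with $\tilde O(H^2/\epsilon)$ queries, against $\Theta(H^3/\epsilon^2)$ classically. We introduce a quantum walk that, given a critic of relative error $\kappa$, needs $O((H^{3/2}+\kappa H^2)/\epsilon)$ queries, and we prove a matching lower bound. A critic of relative error $H^{-1/2}$ thus gives the square root of the entire classical cost, while the same critic leaves the classical complexity unchanged. Such a critic can be learned from any realizable function class at a cost independent of $\epsilon$. We prove the corresponding characterization for policy gradients, up to logarithmic factors.

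## 1 Introduction

Policy gradient and actor–critic methods in reinforcement learning (RL) rest on two estimation problems: finding the value of a policy and finding the gradient of that value. With discount factor $\gamma$ and effective horizon $H=1/(1-\gamma)$, estimating the value to accuracy $\epsilon$ takes $\Theta(H^3/\epsilon^2)$ classical transitions. This is the cost of $H^2/\epsilon^2$ trajectories of length $H$.

Quantum mean estimation takes the square root of the number of trajectories and leaves their length untouched, which gives $\tilde O(H^2/\epsilon)$. The quantum natural policy gradient of Xu and Aggarwal (2025) follows this route to handle large state spaces. The full square root $H^{3/2}/\epsilon$ is known for tabular algorithms, but with an extra factor equal to the number of states (Wang et al., 2021).

Xu and Aggarwal leave open whether actor–critic methods admit quantum speedups. We show that a critic provides a speedup with no classical counterpart: it lets a quantum agent take the square root of the trajectory length as well. We also determine how accurate the critic must be.

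### 1.1 Challenges and Contributions

The usual ways of using a critic do not achieve this. Temporal-difference (TD) errors telescope along a trajectory, so their sum is just the return minus a baseline. Sampling one TD error at a random time avoids the telescoping, but reaching that time takes about $H$ queries in every round of mean estimation. Estimating the Bellman residual in a nested subroutine helps only when that residual is small. Our critics may have absolute error $\sqrt H$, so their residuals can be far larger than the rewards.

We therefore do not prepare and unprepare whole trajectories. Our algorithm is a quantum walk on the tree of partial trajectories. Each step adds or removes one transition and applies a phase determined by one TD error. The Bellman equation yields an exact identity for this walk: amplitude that enters at the root returns with a phase encoding the true value. The critic's error affects only the number of steps needed.

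### 1.2 Summary of Contributions

Let $\kappa$ be the relative error of the critics, $d$ the number of policy parameters, and $G$ a bound on the score function.

| Task | Classical, with or without critics | Quantum, with $\kappa$-accurate critics |
|---|---|---|
| Value | $\Theta(H^3/\epsilon^2)$ | $\Theta\big((H^{3/2}+\kappa H^2)/\epsilon\big)$ |
| Gradient | $\Theta(G^2H^4/\epsilon^2)$ | $\tilde\Theta\big(\sqrt d\,G(H^2+\kappa H^{5/2})/\epsilon\big)$ |

- We give a quantum estimator for additive functionals of any sequential random process. It needs no reversibility, mixing or truncation (Theorem 1).
- We prove the upper and lower bounds in the table (Theorem 2). For comparison, the gradient estimator of Xu and Aggarwal uses $\tilde O(dGH^3/\epsilon)$ queries.
- We show that the critic can be learned. For a realizable class $\mathcal F$, evaluation costs $O(H^{3/2}/\epsilon+H^2\log(2|\mathcal F|))$, so the leading term depends on neither the class nor the state space (Theorem 3).
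- We show that, as $\epsilon\to0$, the method is optimal up to an absolute constant on every finite Markov reward process of nonzero variance (Theorem 4).

### 1.3 Related Work and Preliminaries

**Quantum Mean Estimation:** Montanaro (2015) obtained a near-quadratic speedup for Monte Carlo estimation. Kothari and O'Donnell (2023) removed the logarithmic factors using arctangent phases and successive halving, and we use both ideas. Our treatment of vector-valued means follows Jordan (2005) and Cornelissen et al. (2022). Sun et al. (2026) study repeatedly nested expectations. The only quantum subroutine we take as given is phase estimation.

**Lemma 1** (from Theorem 11 of Brassard et al., 2002)**.** *Let $N\ge8$ and $|\varphi|\le1$. Applying the inverse Fourier transform to $N^{-1/2}\sum_{j<N}e^{ij\varphi}|j\rangle$ and measuring gives an estimate $\hat\varphi$ with $|\hat\varphi-\varphi|\le7/N$ with probability at least $0.81$.*

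**Quantum Reinforcement Learning:** Cornelissen (2018) applied mean estimation to trajectories and showed that it is essentially optimal for general Markov reward processes. Our value bound at $\kappa=1$ agrees with this, and our other bounds show how a critic circumvents it. Jerbi et al. (2023) and Xu and Aggarwal (2025) use trajectories for policy gradients. Our gradient upper bound at $\kappa=1$ also follows by combining Cornelissen et al. (2022) with the variance bound of Yuan et al. (2022). Tabular algorithms (Wang et al., 2021; Doriguello, 2026) solve the harder control problem, at a cost linear in the number of states.

**Walks and Critics:** Scattering off a tree goes back to Farhi et al. (2008), and the analysis of walks through flows to Belovs (2013). Our walk is a *transducer* in the sense of Belovs et al. (2024), and we run it by their catalyst method. Lin and Lin (2016) showed that good guesses of query outcomes speed up decision trees, which is similar in spirit. Classically, approximate value functions serve as control variates when one-step expectations can be computed exactly (Henderson and Glynn, 2002). Critics for the gradient of the value function appear in Huang and Jiang (2020) and Tosatto et al. (2022).

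## 2 Formulation

### 2.1 MDP Formulation

We consider a finite MDP $(\mathcal S,\mathcal A,r,P,\gamma,\rho)$ with rewards in $[0,1]$ and $H=1/(1-\gamma)\ge2$. Fix a differentiable policy $\pi_\theta$ with $\theta\in\mathbb R^d$ and $\|\nabla_\theta\log\pi_\theta(a|s)\|\le G$. Along a trajectory of this policy, write
$$r_t=r(s_t,a_t),\qquad \psi_t=\nabla_\theta\log\pi_\theta(a_t|s_t),\qquad z_t=\sum_{k<t}\psi_k .$$
Let $\mathbf t$ be an independent time with $\Pr[\mathbf t=t]=(1-\gamma)\gamma^t$. The value function and its gradient in $\theta$ are
$$V(s)=\mathbb E[Hr_{\mathbf t}\mid s_0=s],\qquad \nabla V(s)=\mathbb E[Hr_{\mathbf t}z_{\mathbf t+1}\mid s_0=s].\tag{1}$$
Since $z_t$ is a martingale, $\mathbb E\|z_{\mathbf t+1}\|^2\le G^2H$. Hence $0\le V\le H$ and $\|\nabla V\|\le GH^{3/2}$.

The tasks are to estimate $J=\mathbb E_\rho V$ and $\nabla J=\mathbb E_\rho\nabla V$ to Euclidean error $\epsilon$, with probability at least $2/3$. Let $\nu$ be the law of $s_{\mathbf t}$ when $s_0\sim\rho$, and let $\|u\|_\nu^2=\mathbb E_{s\sim\nu}\|u(s)\|^2$.

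**Definition 1.** A value critic $f:\mathcal S\to[0,H]$ is *$\kappa$-accurate* if $\|f-V\|_\nu\le\kappa H$. A gradient critic $g:\mathcal S\to\mathbb R^d$ is *$\kappa$-accurate* if $\|g-\nabla V\|_\nu\le\kappa GH^{3/2}$.

The zero functions are $1$-accurate, so $\kappa=1$ describes an agent with no critic.

### 2.2 Quantum Access to an MDP

We use the oracles of Xu and Aggarwal (2025):
$$\mathcal U_P:|s,a\rangle|0\rangle\mapsto|s,a\rangle\sum_{s'}\sqrt{P(s'|s,a)}\,|s'\rangle,\qquad \mathcal U_\rho:|0\rangle\mapsto\sum_s\sqrt{\rho(s)}\,|s\rangle .$$
Here $|0\rangle$ is a blank symbol. As in quantum mean estimation, a query is a possibly controlled call to an oracle or its inverse. A classical query returns a sample from $\rho$, or from $P(\cdot|s,a)$ for a chosen pair. The reward, the policy and the critics are known functions, and evaluating them costs no queries.

Our upper bounds also hold when the oracles leave garbage registers, so they apply to oracles compiled from classical simulators.

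## 3 Proposed Algorithm

Both tasks are instances of one problem. A *history* $h$ is a finite sequence of outcomes from a finite alphabet. We write $\varnothing$ for the empty history and $h^-$ for $h$ without its last outcome. After $h$, the next outcome is $y$ with probability $p(y|h)$, and $O(1)$ queries prepare $|h\rangle\sum_y\sqrt{p(y|h)}|y\rangle$. Let $p(h)$ be the probability of $h$, and let $h_t$ be the random history of length $t$.

The algorithm knows a weight $\alpha(h)>0$ for every history and an increment $\Delta(h)\in\mathbb R^d$ for every nonempty history. Its target is the expected sum of the increments. Formally, let $Y$ be a function on nonempty histories satisfying
$$Y(h)=\Delta(h)+\bar Y(h),\qquad\text{where}\quad \bar Y(h)=\sum_yp(y|h)\,Y(hy).\tag{2}$$
The target is $\mu=\bar Y(\varnothing)$. The function $Y$ is unknown and appears only in the analysis.

In an MDP, the first outcome is $s_0$ and the later ones are the pairs $(a_t,s_{t+1})$. The nonempty histories are therefore $\tau_t=(s_0,a_0,\dots,s_t)$. We take $\alpha(\varnothing)=H$ and $\alpha(\tau_t)=\gamma^t$. With the TD error $\delta_t=r_t+\gamma f(s_{t+1})-f(s_t)$, the increments for the value are
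$$\Delta(\tau_0)=f(s_0),\qquad \Delta(\tau_{t+1})=\gamma^t\delta_t,\tag{3}$$
so that $d=1$ for this task. The increments for the gradient are
$$\Delta(\tau_0)=g(s_0),\qquad \Delta(\tau_{t+1})=\gamma^t\big(z_{t+1}\delta_t+\gamma g(s_{t+1})-g(s_t)\big).\tag{4}$$

**The walk.** Fix an estimate $\hat\mu$, a number $\lambda>0$ and a direction $v\in\mathbb R^d$. Set $\Delta(\varnothing)=-\hat\mu$ and $\alpha(\varnothing^-)=\lambda$. The walk has two basis states, $|h\uparrow\rangle$ and $|h\downarrow\rangle$, for each history. Write $|\mathrm{in}\rangle=|\varnothing\uparrow\rangle$. One step is $\mathsf W_v=\mathsf X\mathsf C_v$, where the two unitaries are as follows.

- On the span of $|h\uparrow\rangle$ and $|h\downarrow\rangle$, the coin $\mathsf C_v$ multiplies
$$n_h=\sqrt{\alpha(h^-)}\,|h\uparrow\rangle+\sqrt{\alpha(h)}\,|h\downarrow\rangle\qquad\text{by}\qquad\frac{\alpha(h^-)+\alpha(h)+i\langle v,\Delta(h)\rangle}{\alpha(h^-)+\alpha(h)-i\langle v,\Delta(h)\rangle}$$
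and negates the orthogonal direction.
- On the span of $|h\downarrow\rangle$ and the states $|hy\uparrow\rangle$, the reflection $\mathsf X$ fixes
$$\chi_h=|h\downarrow\rangle+\sum_y\sqrt{p(y|h)}\,|hy\uparrow\rangle$$
and negates its orthogonal complement. It also fixes $|\mathrm{in}\rangle$.

The coin uses no queries, and $\mathsf X$ uses one controlled preparation and its inverse. A run of $m$ steps from the root reaches only histories of length at most $m$.

To accumulate phase, we attach a counter $k\in\{0,\dots,K-1\}$. Let $\widetilde{\mathsf W}_v$ apply $\mathsf W_v$ and then increment the counter modulo $K$, controlled on the walk being in $|\mathrm{in}\rangle$. Finally, we adjoin $m$ further basis states, called *slots*, on which $\widetilde{\mathsf W}_v$ acts as the identity.

> **Algorithm 1: Quantum TD Walk**
>
> **Input:** a scale $C$, an accuracy $\epsilon<C$, a failure probability $\zeta$.
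>
> Set $\hat\mu=0$ and $N=\lceil20\sqrt d\rceil$. Let $\mathcal V=\{(n+\frac12)/N-\frac12:n=0,\dots,N-1\}^d$.
>
> **For** $j=\lceil\log_2(C/\epsilon)\rceil-1,\dots,0$ *(outer loop)*:
>
> 1. Set $\eta=2^j\epsilon$, $\ \lambda=\max\{C,20d^{1/4}\eta\}$, $\ K=\lceil4\lambda\sqrt d/\eta\rceil$ and $m=8000K$.
> 2. Repeat the following $O(j+\log(2d/\zeta))$ times.
>    - Prepare the uniform superposition over directions $v\in\mathcal V$ and over slots.
>    - **For** $\ell=1,\dots,m$ *(inner loop)*: exchange slot $\ell$ with $|k{=}0\rangle|\mathrm{in}\rangle$, apply $\widetilde{\mathsf W}_v$, and exchange them again.
>    - Apply Lemma 1 to each coordinate of the direction register to obtain $\hat\varphi\in\mathbb R^d$. Record $\lambda N\hat\varphi/(2K)$.
> 3. Add the coordinatewise median of the recorded vectors to $\hat\mu$.
>
> **Output:** $\hat\mu$.

## 4 Query Complexity Analysis

### 4.1 Outer Loop Analysis

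**Assumption 1.** The algorithm knows positive numbers $T$ and $R$ with
$$\sum_{t\ge0}\mathbb E\,\alpha(h_t)\le T,\qquad\sum_{t\ge0}\mathbb E\,\frac{\|Y(h_{t+1})\|^2}{\alpha(h_t)}\le R .$$

We run Algorithm 1 with $C=\sqrt{TR}$, after multiplying all weights by $\sqrt{R/T}$. Both sums are then at most $C$. In particular, $\|\mu\|^2\le\mathbb E\|Y(h_1)\|^2\le C^2$, so the output $0$ suffices when $\epsilon\ge C$.

**Lemma 2.** *Suppose that, whenever $\|\mu-\hat\mu\|\le2\eta$, each coordinate of a recorded vector is within $\eta/\sqrt d$ of that coordinate of $\mu-\hat\mu$ with probability at least $0.7$. Then the output has error at most $\epsilon$ with probability at least $1-\zeta$.*

*Proof.* The first stage starts with error at most $C\le2\eta$. By Hoeffding's inequality and a union bound over coordinates, stage $j$ reduces an error of at most $2\eta$ to at most $\eta$, except with probability $\zeta2^{-j-1}$. Sum these probabilities over $j$. ∎

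### 4.2 Inner Loop Analysis

The central fact is the following exact identity, proved in Appendix A.

**Lemma 3.** *For each $v$ there is a vector $w_v$, orthogonal to $|\mathrm{in}\rangle$, such that*
$$\mathsf W_v\big(|\mathrm{in}\rangle+w_v\big)=\omega_v|\mathrm{in}\rangle+w_v,\qquad\omega_v=\frac{\lambda+i\langle v,\mu-\hat\mu\rangle}{\lambda-i\langle v,\mu-\hat\mu\rangle}.$$
*If $\lambda\ge C$ and $v$ is uniform on $\mathcal V$, then $\mathbb E\|w_v\|^2\le4$.*

The vector $w_v$ depends on the unknown function $Y$. The algorithm never needs to prepare it, because the walk returns it unchanged and a small multiple of it can serve every slot. Appendix B uses this to verify the hypothesis of Lemma 2, which gives the general result.

**Theorem 1.** *Under Assumption 1, Algorithm 1 estimates $\mu$ to error $\epsilon$ with probability at least $1-\zeta$. For $d=1$ it uses*
$$O\Big(\frac{\sqrt{TR}}{\epsilon}\log\frac2\zeta\Big)$$
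*queries. For general $d$ it uses $\tilde O(\sqrt{dTR}/\epsilon+d^{3/4})$ queries.*

It remains to bound $T$ and $R$ for an MDP, which is done in Appendix C. Let $\xi_t=r_t+\gamma V(s_{t+1})-V(s_t)$ and $\sigma^2=\mathbb E\,\xi_{\mathbf t}^2$.

**Lemma 4.** *We always have $\sigma^2\le2H$, and $T=2H$ is valid for both tasks.*

*(a) The increments (3) have target $J$, and any $R\ge H(1+\sigma^2+\|f-V\|_\nu^2)$ is valid.*

*(b) The increments (4) have target $\nabla J$. If $f$ and $g$ are $\kappa$-accurate, one may take $R=O\big(G^2H^3(1+\kappa^2H)\log^2H\big)$.*

### 4.3 Final Result

**Theorem 2.** *There is an absolute constant $c>0$ for which the following holds. Let $\kappa\in(0,1]$, and suppose the agent is given $\kappa$-accurate critics. Consider the worst case over finite MDPs, policies and such critics.*

*(a) For $\epsilon\le c\kappa H$, the query complexity of estimating $J$ is*
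$$\Theta\Big(\frac{H^{3/2}+\kappa H^2}{\epsilon}\Big)\ \text{ quantumly}\qquad\text{and}\qquad\Theta\Big(\frac{H^3}{\epsilon^2}\Big)\ \text{ classically}.$$

*(b) For $\epsilon\le c\kappa GH^{3/2}/\sqrt d$, the query complexity of estimating $\nabla J$ is*
$$\tilde\Theta\Big(\frac{\sqrt d\,G\,(H^2+\kappa H^{5/2})}{\epsilon}\Big)\ \text{ quantumly}\qquad\text{and}\qquad\Theta\Big(\frac{G^2H^4}{\epsilon^2}\Big)\ \text{ classically}.$$
*The lower bounds in (b) hold even if $f=V$.*

The proof is in Appendix D. In both tasks, relative error $O(H^{-1/2})$ is necessary and sufficient for a full quadratic speedup in the horizon, up to the logarithms in (b). The last sentence of the theorem shows that the gradient critic cannot be omitted.

The next theorem, proved in Appendix E, removes the need to be given a critic.

**Theorem 3.**

*(a) General classes. Let $\kappa\in[0,1]$, and let $\mathcal F$ be a finite class of functions $\mathcal S\to[0,H]$ containing a $\kappa$-accurate critic. Then $J$ can be estimated with*
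$$O\big((H^{3/2}+\kappa H^2)/\epsilon+H^2\log(2|\mathcal F|)\big)$$
*queries. Suppose also that a finite class $\mathcal G$ of functions bounded in norm by $GH^{3/2}$ contains a $\kappa$-accurate gradient critic. Then, for $\epsilon\le GH^{3/2}/\sqrt d$, the quantum upper bound of Theorem 2(b) holds with $\tilde O(H^2\log(2|\mathcal F||\mathcal G|))$ additional queries.*

*(b) Linear classes. If $V$ lies in a known $k$-dimensional space of functions, then the whole function $V$ can be estimated to uniform error $\epsilon$ with $\tilde O(k^2(H^{3/2}/\epsilon+H))$ queries.*

*(c) Average reward. Suppose that $b(s)+\bar J=\mathbb E[r_0+b(s_1)\mid s_0=s]$ for a constant $\bar J$ and a function $b:\mathcal S\to[0,B]$, where only $B\ge1$ is known. Then the average reward $\bar J$ can be estimated with $O(B/\epsilon)$ queries, with no mixing assumption.*

The accuracy $\kappa$ need not be known in advance, since $O(H^3)$ classical queries certify it well enough (Appendix E). A misspecified class therefore increases the cost but creates no error floor.

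Finally, suitable weights make the walk optimal on individual instances. Consider a Markov reward process, that is, an MDP with one action, started at a fixed state. Define
$$\varsigma(s)^2=\mathbb E[\xi_t^2\mid s_t=s],\qquad\Sigma=\sum_{t\ge0}\gamma^t\,\mathbb E\,\varsigma(s_t).$$

**Theorem 4.** *There is a quantum algorithm, given no critic, with the following property. On every finite Markov reward process with $\Sigma>0$, and for all sufficiently small $\epsilon$, it returns an $\epsilon$-accurate estimate of $J$ within $O(\Sigma/\epsilon)$ queries with probability at least $2/3$.*

*Conversely, consider any algorithm that is correct with probability at least $2/3$ on all processes. To give this guarantee on the given process, for small $\epsilon$, it needs $\Omega(\Sigma/\epsilon)$ quantum queries or $\Omega(\Sigma^2/\epsilon^2)$ classical queries. All implied constants are absolute.*

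The proof is in Appendix F. The gain over trajectory-based estimation can be exponential. Take a chain of $H$ steps, each survived with probability $1/2$, with a single unit reward at the end. Then $\Sigma=HJ$, while the return has standard deviation $\Theta(2^{H/2}J)$.

## 5 Conclusion

We characterized the quantum cost of policy evaluation and policy gradient estimation in arbitrarily large state spaces, as a function of the quality of a critic. A coarse critic, which does not change the classical complexity, extends the quadratic speedup from the number of trajectories to the total number of transitions.

These results concern the estimation problems solved in each iteration of an actor–critic method. They do not determine the optimal horizon dependence of the complete optimization, which remains open. They also count environment queries only, and the gate cost of maintaining a stored trajectory depends on the memory model.

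## Appendix A. Proof of Lemma 3

Set $Y(\varnothing)=\mu-\hat\mu$, so that (2) also holds at the root. Write $Y_v$, $\bar Y_v$ and $\Delta_v$ for the inner products with $v$. Define
$$\mathbf a=\sum_h\sqrt{p(h)}\;n_h,\qquad
\mathbf b=\sum_h\sqrt{p(h)}\left(\frac{Y_v(h)}{\sqrt{\alpha(h^-)}}\,|h\uparrow\rangle-\frac{\bar Y_v(h)}{\sqrt{\alpha(h)}}\,|h\downarrow\rangle\right).$$

**Norms.** Let $\mathbf a'$ and $\mathbf b'$ be these vectors with their $|\mathrm{in}\rangle$ components removed. Put $R_v=\sum_t\mathbb E[Y_v(h_{t+1})^2/\alpha(h_t)]$.

The up states and the down states each contribute $\sum_t\mathbb E\,\alpha(h_t)\le C$ to $\|\mathbf a'\|^2$. The up states contribute $R_v$ to $\|\mathbf b'\|^2$, and the down states contribute at most $R_v$ by Jensen's inequality. Both vectors are real, so
$$\|\mathbf a'-i\mathbf b'\|^2\le2C+2R_v<\infty.\tag{5}$$

**The coin.** In the coin block of $h$, the vector $\mathbf a$ is parallel to $n_h$. By (2),
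$$\langle n_h,\mathbf a\pm i\mathbf b\rangle=\sqrt{p(h)}\,\big(\alpha(h^-)+\alpha(h)\pm i\Delta_v(h)\big).$$
The coin therefore maps the component of $\mathbf a-i\mathbf b$ along $n_h$ to the corresponding component of $\mathbf a+i\mathbf b$. The orthogonal component comes from $-i\mathbf b$ alone, and the coin negates it. Hence $\mathsf C_v(\mathbf a-i\mathbf b)=\mathbf a+i\mathbf b$.

**The reflection.** In the reflection block of $h$, the vector $\mathbf a$ equals $\sqrt{p(h)\alpha(h)}\,\chi_h$. Also,
$$\langle\chi_h,\mathbf b\rangle=\sqrt{p(h)/\alpha(h)}\,\Big(-\bar Y_v(h)+\sum_yp(y|h)Y_v(hy)\Big)=0 .$$
These blocks cover every basis state except $|\mathrm{in}\rangle$. Hence $\mathsf X(\mathbf a'+i\mathbf b')=\mathbf a'-i\mathbf b'$.

**The identity.** It follows that $\mathsf W_v$ changes $\mathbf a-i\mathbf b$ only in its $|\mathrm{in}\rangle$ coefficient. That coefficient goes from $(\lambda-iY_v(\varnothing))/\sqrt\lambda$ to $(\lambda+iY_v(\varnothing))/\sqrt\lambda$. Dividing by its initial value gives the identity, with
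$$w_v=\frac{\sqrt\lambda}{\lambda-iY_v(\varnothing)}\,(\mathbf a'-i\mathbf b').$$
By (5), $\|w_v\|^2\le(2C+2R_v)/\lambda$. The coordinates of $v$ are independent, centered and bounded by $1/2$, so $\mathbb E R_v\le C/4$. This proves the norm bound. ∎

If the oracle leaves garbage, regard the garbage as part of the outcome $y$. Replace $\sqrt{p(y|h)}$ by the actual amplitude, and $\sqrt{p(h)}$ by the product of the amplitudes along $h$. Corresponding entries of $\mathbf a$ and $\mathbf b$ acquire the same phase, so every step above remains valid.

## Appendix B. Proof of Theorem 1

Consider a stage in which $\varrho=\mu-\hat\mu$ satisfies $\|\varrho\|\le2\eta$. Since $\lambda\ge\eta$, we have $K\le5\lambda\sqrt d/\eta$.

**Accumulating the phase.** Let $|o\rangle=|k{=}0\rangle|\mathrm{in}\rangle$ and
$$\tilde w_v=\sum_{k=0}^{K-1}\omega_v^k\,|k\rangle\big(|\mathrm{in}\rangle+w_v\big)-|o\rangle .$$
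This vector is orthogonal to $|o\rangle$, and $\mathbb E\|\tilde w_v\|^2\le5K$. By Lemma 3, $\widetilde{\mathsf W}_v$ maps the $k$th summand to
$$\omega_v^{k+1}|k+1\bmod K\rangle|\mathrm{in}\rangle+\omega_v^k|k\rangle w_v .$$
Summing over $k$ gives $\widetilde{\mathsf W}_v(|o\rangle+\tilde w_v)=\omega_v^K|o\rangle+\tilde w_v$.

**Removing the unknown vector.** Let $|u\rangle$ be the uniform superposition of the slots. Suppose the inner loop started from $|u\rangle+\tilde w_v/\sqrt m$. Iteration $\ell$ would multiply slot $\ell$ by $\omega_v^K$ and change nothing else. The loop would therefore end in $\omega_v^K|u\rangle+\tilde w_v/\sqrt m$.

The actual loop starts from $|u\rangle$. By unitarity, it ends within $2\|\tilde w_v\|/\sqrt m$ of $\omega_v^K|u\rangle$. Branches with different $v$ are orthogonal, so the error in the full superposition is at most $2\sqrt{5K/m}=0.05$.

**Linearizing.** We have $\omega_v^K=\exp(2iK\arctan(\langle v,\varrho\rangle/\lambda))$ and $|\arctan x-x|\le|x|^3/3$. The coordinates of $v$ are independent and symmetric, and their even moments are at most those of $\mathcal N(0,1/4)$. Hence $\mathbb E\langle v,\varrho\rangle^6\le15\eta^6$. Replacing $\omega_v^K$ by $\exp(2iK\langle v,\varrho\rangle/\lambda)$ therefore changes the state by at most
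$$\frac{2K}{3}\cdot\frac{\sqrt{15}\,\eta^3}{\lambda^3}\le\frac{13\sqrt d\,\eta^2}{\lambda^2}<0.04 .$$

**Reading the phase.** Up to a global phase, the direction register of the resulting ideal state is a product of $d$ states of the form in Lemma 1. Their angles are the coordinates of $2K\varrho/(\lambda N)$, which have magnitude at most $20\sqrt d/N\le1$. On this state, each recorded coordinate has error at most $7\lambda/(2K)\le\eta/\sqrt d$ with probability at least $0.81$. The actual state is within distance $0.09$ of the ideal one, so the actual probability is at least $0.7$. Lemma 2 now gives correctness.

**Query count.** Stage $j$ uses $O(K(j+\log(2d/\zeta)))$ queries, where
$$K=O\big(2^{-j}\sqrt d\,C/\epsilon+d^{3/4}\big).$$
For $d=1$, the second term is dominated by the first because $\eta<C$. Summing over $j$ gives both bounds. ∎

## Appendix C. Proof of Lemma 4

The weights sum to $H+\sum_t\gamma^t=2H$. For every nonnegative function $u$, the definition of $\mathbf t$ gives
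$$\gamma\,\mathbb E\,u(s_{\mathbf t+1})\le\mathbb E\,u(s_{\mathbf t}).\tag{6}$$
The Bellman equation and (6) give the usual total variance bound (Azar et al., 2013):
$$\sigma^2=\mathbb E\big[(r_{\mathbf t}+\gamma V(s_{\mathbf t+1}))^2-V(s_{\mathbf t})^2\big]\le1+2\gamma H\le2H .$$
Put $e_t=r_t+\gamma V(s_{t+1})-f(s_t)$. Then $|e_t|\le H$ and $e_t=\xi_t+(V-f)(s_t)$. Since $\mathbb E[\xi_t\mid\tau_t]=0$, we have $\mathbb E e_{\mathbf t}^2=\sigma^2+\|f-V\|_\nu^2$.

**(a)** Take $Y(\tau_0)=V(s_0)$ and $Y(\tau_{t+1})=\gamma^te_t$. Then $\bar Y(\tau_t)=\gamma^t(V-f)(s_t)$, so (2) holds and $\mu=J$. The second sum in Assumption 1 is at most $H+H\,\mathbb Ee_{\mathbf t}^2$, as claimed.

**(b)** Write $D_t=\nabla V(s_t)$. Differentiating the Bellman equation and using $\mathbb E[\psi_t\mid\tau_t]=0$ gives
$$D_t=\mathbb E[\psi_t\xi_t+\gamma D_{t+1}\mid\tau_t]=\mathbb E[\psi_te_t+\gamma D_{t+1}\mid\tau_t].\tag{7}$$
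Take
$$Y(\tau_0)=D_0,\qquad Y(\tau_{t+1})=\gamma^t\big(z_{t+1}e_t+\gamma D_{t+1}-g(s_t)\big).$$
By (7), $\bar Y(\tau_t)=\gamma^t\big(z_t(V-f)(s_t)+D_t-g(s_t)\big)$. Substitution verifies (2) for the increments (4), and $\mu=\nabla J$. The second sum in Assumption 1 is at most
$$G^2H^2+3H\Big(\mathbb E\big[\|z_{\mathbf t+1}\|^2e_{\mathbf t}^2\big]+\mathbb E\|\gamma D_{\mathbf t+1}-D_{\mathbf t}\|^2+\kappa^2G^2H^3\Big).\tag{8}$$

To bound the second expectation, expand
$$\|\gamma D_{t+1}-D_t\|^2=\gamma^2\|D_{t+1}\|^2-\|D_t\|^2+2\langle D_t,D_t-\gamma D_{t+1}\rangle .$$
At $t=\mathbf t$, the first two terms together have nonpositive expectation by (6). By (7), the last term has expectation
$$2\,\mathbb E\langle D_{\mathbf t},\psi_{\mathbf t}\xi_{\mathbf t}\rangle\le2G^2H^{3/2}\sigma\le3G^2H^2 .$$

To bound the first expectation, we use Theorem 3.5 of Pinelis (1994). For a Euclidean martingale that starts at $0$ and has increments of norm at most $G$, it gives $\Pr[\|z_n\|\ge a]\le2e^{-a^2/(2nG^2)}$. Let $Z=\|z_{\mathbf t+1}\|$. Splitting on whether $\mathbf t+1>xH$ yields $\Pr[Z\ge xG\sqrt H]\le4e^{-x/2}$. Integrating this tail, we find $x_0=O(\log H)$, with $x_0\ge1$, such that from any initial state
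$$\mathbb E\big[Z^2\,\mathbf 1\{Z>x_0G\sqrt H\}\big]\le G^2.\tag{9}$$
Consequently,
$$\mathbb E[Z^2e_{\mathbf t}^2]\le x_0^2G^2H(2H+\kappa^2H^2)+G^2H^2 .$$
Inserting both bounds into (8) completes the proof. ∎

## Appendix D. Proof of Theorem 2

Set $L=H$ and $d=1$ for the value, and $L=GH^{3/2}$ for the gradient.

The quantum upper bounds follow from Theorem 1 and Lemma 4. The additive term $d^{3/4}$ is dominated in the stated range of $\epsilon$.

For the classical upper bounds, average $O(L^2/\epsilon^2)$ copies of the estimators in (1). Each has second moment at most $L^2$ and expected cost $O(H)$. Markov's inequality turns the expected total cost into a worst-case bound.

It remains to prove the quantum lower bounds $\Omega(\kappa\sqrt d\,LH/\epsilon)$ and $\Omega(\sqrt{dH}\,L/\epsilon)$, and the classical lower bound $\Omega(HL^2/\epsilon^2)$.

### D.1 An adversary bound

We use a version of the method of Ambainis (2002). Consider a family of instances that differ only in their transition kernels, each labeled by a sign vector $b\in\{\pm1\}^d$.

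**Lemma 5.** *Let $P,P'$ be random kernels from the family, and let $i\in\{1,\dots,d\}$ be uniform and independent of $P$. Suppose that $(P,P',i)$ and $(P',P,i)$ have the same law, and that $b_i(P')=-b_i(P)$. Suppose also that, for every state–action pair $x$,*
$$\Pr\big[P(\cdot|x)\ne P'(\cdot|x)\,\big|\,P\big]\le q,\qquad\big\|\sqrt{P(\cdot|x)}-\sqrt{P'(\cdot|x)}\big\|\le\vartheta .$$
*Then any quantum algorithm whose output $\hat b$ on $P$ satisfies $\Pr[\hat b_i=b_i(P)]\ge0.66$ makes $\Omega(1/(q\vartheta))$ queries.*

*Proof.* On input $x$, let the oracle act as $I-u_xu_x^{\mathsf T}$, where $u_x=|0\rangle-\sum_{s'}\sqrt{P(s'|x)}|s'\rangle$. This is a valid self-inverse oracle. The oracles $U$ and $U'$ of the two kernels satisfy $\|U-U'\|\le3\vartheta$.

Let $\Pi$ project onto the inputs at which the kernels differ. Defer all measurements, and let $\phi,\phi'$ be the algorithm's states before a query. Since $U^\dagger U'-I$ is supported on the range of $\Pi$, the query changes $\langle\phi,\phi'\rangle$ by at most
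$$3\vartheta\|\Pi\phi\|\,\|\Pi\phi'\|\le\tfrac32\vartheta\big(\|\Pi\phi\|^2+\|\Pi\phi'\|^2\big).$$
The state $\phi$ depends only on $P$, so $\mathbb E\|\Pi\phi\|^2\le q$. The same holds for $\phi'$ by symmetry. After $Q$ queries, therefore, $\mathbb E\|\phi-\phi'\|^2\le6Qq\vartheta$.

On the other hand, the event $\hat b_i=b_i(P)$ has probability at least $0.66$ when the algorithm runs on $P$, and at most $0.34$ when it runs on $P'$. The final states thus satisfy $\mathbb E\|\phi-\phi'\|\ge0.32$, and the claim follows. ∎

### D.2 The common structure

Let $\ell$ be an odd integer in $[H,H+2]$, so that $\gamma^\ell\ge1/16$. The MDP has $d$ disjoint branches, and the initial state is the *hub* of a uniformly random branch $i$. The hub leads, independently of the actions, to one of two *exits* $(i,u)$ with $u=\pm1$. All rewards are zero except those described next, where $r_*\in(0,1]$ is a parameter.

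For the value task, the exit is absorbing and pays $r_*$ per step if $u=1$. Its value is $r_*H/2+ur_*H/2$.

For the gradient task, the actions are $\pm1$. In branch $i$ the policy is $\pi_\theta(a|s)\propto\exp(Ga\theta_i/2)$, whose score has norm at most $G$. We take $\theta=0$. From the exit $(i,u)$, the state records the sum $S$ of the next $\ell$ actions. It then becomes absorbing and pays $r_*$ per step if $uS>0$.

The value of this exit is $r_*H\gamma^\ell/2$ for both signs of $u$. Its gradient is supported on coordinate $i$, where it equals $ur_*H\gamma^\ell G\,\mathbb E|S|/4$. Note that $\mathbb E|S|=\Theta(\sqrt H)$.

In both tasks, then, the exit contributes a known constant plus $ur_*L'$ to coordinate $i$, where $L'=\Theta(L)$ and $L'\le L$.

In each construction below, coordinate $i$ of the target is a known constant plus $b_i\Gamma$, with $\Gamma\ge10\epsilon/\sqrt d$. An $\epsilon$-accurate estimate determines at least $99\%$ of the signs correctly. An estimator that succeeds with probability $2/3$ therefore meets the threshold $0.66$ of Lemma 5.

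### D.3 The term that depends on the critic

Take $r_*=\kappa$, so that the zero critics are $\kappa$-accurate. Hub $i$ moves to one of $n$ lanes uniformly at random, where $n$ is odd. A lane is a deterministic path of $\ell$ steps whose state carries a sign, initially $+1$. Step $t$ of lane $j$ multiplies this sign by a hidden $x_{ijt}\in\{\pm1\}$. The final sign selects the exit.

Draw $x$ uniformly subject to
$$b_i:=\sum_{j=1}^n\prod_{t=1}^{\ell}x_{ijt}\in\{\pm1\}\quad\text{for every }i.$$
Then $\Gamma=\gamma^{\ell+1}\kappa L'/(dn)$. Let $n$ be the largest odd integer for which $\Gamma\ge10\epsilon/\sqrt d$. If $c$ is small enough, this integer exists and $n=\Theta(\kappa L/(\sqrt d\,\epsilon))$.

To obtain $P'$, choose uniformly a branch $i$, one of its $(n+1)/2$ lanes whose product is $b_i$, and one position in that lane. Flip the hidden sign at that position. This reverses $b_i$. The relation is symmetric and regular, so the symmetry condition of Lemma 5 holds.

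Each state–action pair depends on at most one hidden sign, so we may take $q=2/(dn\ell)$ and $\vartheta=\sqrt2$. Lemma 5 gives
$$\Omega(dn\ell)=\Omega(\kappa\sqrt d\,LH/\epsilon).$$

### D.4 The term that does not depend on the critic

Take $r_*=1$ and draw $b$ uniformly. Hub $i$ stays in place with probability $1-1/H$, and moves to exit $(i,u)$ with probability $(1+ub_i\beta)/(2H)$. Summing over the exit time gives
$$\Gamma=\frac{\gamma}{1+\gamma}\cdot\frac{\beta L'}{d}.$$
Choose $\beta=\Theta(\sqrt d\,\epsilon/L)$ so that $\Gamma=10\epsilon/\sqrt d$. For small $c$, we have $\beta\le\kappa/2$.

Give the agent the exact critics of the MDP with $\beta=0$. They err only at the hubs, and by at most $\beta L$, so they are $\kappa$-accurate.

Obtain $P'$ by flipping a uniformly random $b_i$. Then $q=1/d$, and we may take
$$\vartheta^2=\big(\sqrt{1+\beta}-\sqrt{1-\beta}\big)^2/H\le2\beta^2/H .$$
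Lemma 5 gives $\Omega(d\sqrt H/\beta)=\Omega(\sqrt{dH}\,L/\epsilon)$.

For the classical bound, use this construction with a single branch, so that $\beta=\Theta(\epsilon/L)$. Each sample contributes $O(\beta^2/H)$ to the Kullback–Leibler divergence between the two signs. The chain rule and Pinsker's inequality show that $\Omega(H/\beta^2)=\Omega(HL^2/\epsilon^2)$ samples are needed.

In both constructions for the gradient task, $V$ does not depend on the hidden signs. We may therefore give the agent $f=V$. ∎

## Appendix E. Proof of Theorem 3

**(a)** Draw $n$ states from $\nu$. From each state, run a fresh rollout and form the label in (1). This takes $O(nH)$ classical queries in expectation, and hence with high constant probability.

We recall the standard analysis of least squares. Suppose the labels $\Lambda$ and all functions in the class have norm at most $M$, and let $u(s)=\mathbb E[\Lambda\mid s]$. The excess loss
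$$X_f=\|f(s)-\Lambda\|^2-\|u(s)-\Lambda\|^2$$
satisfies $\mathbb EX_f=\|f-u\|_\nu^2$, $\ |X_f|\le4M^2$ and $\operatorname{Var}X_f\le16M^2\,\mathbb EX_f$.

By Bernstein's inequality and a union bound, with probability $0.99$ the empirical mean of every $X_f$ is within $\frac12\mathbb EX_f+O(M^2\log(2|\mathcal F|)/n)$ of its expectation. The empirical minimizer then satisfies
$$\|\hat f-u\|_\nu^2\le3\min_{f\in\mathcal F}\|f-u\|_\nu^2+O\big(M^2\log(2|\mathcal F|)/n\big).$$

For the value, take $M=H$ and $n=\lceil H\log(2|\mathcal F|)\rceil$. The fitted critic is $O(\kappa+H^{-1/2})$-accurate.

For the gradient, replace the label by zero when $\|z_{\mathbf t+1}\|>x_0G\sqrt H$. By (9), this changes its conditional mean by at most $GH$. Take $M=x_0GH^{3/2}$ and $n=\lceil x_0^2H\log(2|\mathcal G|)\rceil$. The fitted critic is again $O(\kappa+H^{-1/2})$-accurate. Theorem 1 and Lemma 4 give both claims.

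To certify the accuracy of a critic, draw two independent labels $\Lambda,\Lambda'$ at the same state. The variable $\langle f(s)-\Lambda,f(s)-\Lambda'\rangle$ has mean $\|f-u\|_\nu^2$ and magnitude $O(M^2)$. For the gradient we may use the untruncated labels, which give second moment $O(G^4H^6)$. In either task, $O(H^2)$ such samples determine the squared relative error to within $1/H$, at a cost of $O(H^3)$ queries.

**(b)** Fix a basis of the space, and choose states $s^1,\dots,s^k$ that maximize the absolute determinant of the evaluation matrix. By Cramer's rule, every function $u$ in the space satisfies $\|u\|_\infty\le\sum_i|u(s^i)|$.

Suppose the current critic has uniform error at most $2\eta$. Run Algorithm 1 from each initial state $s^i$ with accuracy $\eta/k$. By Lemma 4(a), these runs cost $\tilde O(k^2H(\sqrt H+\eta)/\eta)$ queries in total. Interpolating the estimates and clipping to $[0,H]$ gives a critic with uniform error at most $\eta$.

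Start from the zero critic and halve $\eta$ until $\eta\le\epsilon$. Summing the costs gives the bound, and the union bound over all runs adds only a logarithmic factor.

**(c)** Let $P^\pi$ be the state transition matrix of the policy. For every discount factor,
$$V-H\bar J=(I-\gamma P^\pi)^{-1}(I-P^\pi)b=b-(1-\gamma)(I-\gamma P^\pi)^{-1}P^\pi b .$$
Both terms on the right take values in $[0,B]$. Hence $|V-H\bar J|\le B$, and so $\sigma\le2B$.

Suppose we have $\hat J\in[0,1]$ with $|\hat J-\bar J|\le2\eta$, where $\eta\le1$. Choose the discount factor so that $H=2B/\eta$, and use the constant critic $H\hat J$. Its uniform error is at most $5B$.

By Theorem 1 and Lemma 4(a), $O(H\log(2/\zeta))$ queries estimate the discounted value to within $B$. Dividing by $H$ and clipping to $[0,1]$ estimates $\bar J$ to within $\eta$. Apply this step for $\eta=2^j\epsilon$ in decreasing order of $j$, with $\zeta=2^{-j}/6$. The total cost is $O(B/\epsilon)$. ∎

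## Appendix F. Proof of Theorem 4

**Upper bound.** Draw $\lceil\epsilon^{-1/2}\rceil$ classical transitions from every state. From the empirical kernel, compute plug-in estimates $f$, $\hat\varsigma$ and $\hat\Sigma$ of $V$, $\varsigma$ and $\Sigma$.

These quantities are uniformly continuous on the compact set of stochastic matrices. Hence there is $\iota>0$, independent of $P$ and tending to zero with $\epsilon$, such that all three estimates have uniform error at most $\iota$ with probability $0.9$.

Use the fixed initial state as the root. Take the increments $\gamma^t\delta_t$, whose target is $J-f(s_0)$, and the weights
$$\alpha(\tau_t)=\gamma^t\big(\hat\varsigma(s_t)+2\iota\big).$$
With $Y(\tau_{t+1})=\gamma^te_t$ as in Appendix C,
$$\mathbb E[Y(\tau_{t+1})^2\mid\tau_t]\le\gamma^{2t}\big(\varsigma(s_t)^2+\iota^2\big)\le\alpha(\tau_t)^2 .$$
Both sums in Assumption 1 are therefore at most $\Sigma+3H\iota$. We may take $T=R=\hat\Sigma+(3H+1)\iota$, which equals $\Sigma+o(1)$. By Theorem 1, the total cost is $O(\Sigma/\epsilon)+o(1/\epsilon)$.

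**Lower bound.** Write $\xi(s,s')=r(s)+\gamma V(s')-V(s)$. At states with $\varsigma(s)>0$, define
$$P_\vartheta(s'|s)=P(s'|s)\Big(1+\vartheta\,\frac{\xi(s,s')}{\varsigma(s)}\Big),$$
and leave the other states unchanged. This is a stochastic matrix for small $\vartheta$. Differentiating $V_\vartheta=(I-\gamma P_\vartheta)^{-1}r$ gives
$$\frac{dV_\vartheta}{d\vartheta}\Big|_{\vartheta=0}=(I-\gamma P)^{-1}\varsigma ,$$
whose entry at $s_0$ is $\Sigma$. For $\vartheta=3\epsilon/\Sigma$ and small $\epsilon$, the two values therefore differ by more than $2\epsilon$.

Suppose an algorithm gives the guarantee on $P$ with $Q$ queries. Consider the event that it halts within $Q$ queries with an answer within $\epsilon$ of $J$. This event has probability at least $2/3$ under $P$ and at most $1/3$ under $P_\vartheta$.

Since $|\sqrt{1+x}-1|\le|x|$, the amplitude vectors of the two kernels are within distance $\vartheta$ at every state. Composing an oracle for $P$ with the rotations between these vectors gives an oracle for $P_\vartheta$ at operator distance at most $\vartheta$. After $Q$ queries the two states of the algorithm are within distance $Q\vartheta$. Hence $Q\ge1/(3\vartheta)=\Sigma/(9\epsilon)$.

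Classically, each sample has Kullback–Leibler divergence at most $\chi^2(P_\vartheta(\cdot|s)\,\|\,P(\cdot|s))\le\vartheta^2$. The chain rule and Pinsker's inequality give $Q=\Omega(\vartheta^{-2})=\Omega(\Sigma^2/\epsilon^2)$. ∎
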